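\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,bbm,mathrsfs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ind}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Hyperuniformity and localised bases]
{Hyperuniform determinantal processes on the sphere: localised bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brauchart, Grabner, Kusner, and Ziefle observed that jittered sampling on the
sphere is a hyperuniform determinantal process. We prove a converse. For any
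given order less than two, every finite-dimensional subspace of $L^2(\Sph^d)$,
$d\geq2$, has an orthonormal basis whose moments of that order add up to at most
a constant times the moment of the projection kernel. The constant depends only
on $d$ and the order. A truncated form of this bound shows that a projection
process of constant intensity is hyperuniform in a given regime exactly if its
space has an orthonormal basis concentrated, in a corresponding mean sense, near
the cells of an area-regular partition. For the second moment the spherical
ensemble with $N$ points forces a loss of exact order $\log N$.
\end{abstract}
\maketitle

\section{Introduction}

A particle system is called hyperuniform if the number of particles in a large
window fluctuates less than it does for i.i.d.\ points. The notion is due to
Torquato and Stillinger \cite{TS}. It was carried over to the sphere in
\cite{BGK}, where it splits into three regimes according to the size of the
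window.

In \cite{BGKZ} Brauchart, Grabner, Kusner, and Ziefle studied these regimes for
the spherical ensemble, the harmonic ensemble, and jittered sampling. The first
two are systems of mutually repelling fermions. In the third the points are
independent, and the variance is small because each point is confined to its own
cell. That paper ends by showing that jittered sampling is nevertheless
determinantal, with the normalised indicator functions of the cells as wave
functions. Now a determinantal process depends only on the space spanned by its
wave functions, so that confinement may be visible in one orthonormal basis and
hidden in another. This raises the question whether it is always present. Is
every hyperuniform determinantal process built from orthonormal wave functions
that stay near their own cells?

In solid state physics a localised orthonormal basis of the range of a
projection is called a Wannier basis. The total spread of a basis is bounded
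from below by a second moment of the kernel \cite{MV}, and on the line the
eigenfunctions of the compressed position operator attain this bound
\cite{Ki,MV}. In higher dimension there are topological obstructions
\cite{Th,HL}. For gapped periodic systems in dimension at most three, Monaco,
Panati, Pisante, and Teufel \cite{MPPT} constructed bases with finite moments of
all orders below two, and showed that the second moment can be finite only if
the Chern numbers vanish; see \cite{BTY} for sharp pointwise decay. Without
periodicity, in the plane, bounded moments of an order above two force the Chern
marker to vanish \cite{LS}, and on the planar lattice a vanishing Chern number
yields a rapidly decaying basis \cite{Bo}. These theorems concern rapidly
decaying kernels. Hyperuniformity does not imply such decay, as the harmonic
ensemble shows.

We answer the question above in a mean sense, for all processes given by
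orthogonal projections of finite rank on $\Sph^d$, $d\geq2$. The main result
(Section~\ref{sec:bases}) gives a basis that is as well localised as the kernel
at all scales at once, when localisation is measured by a truncated moment of a
given order below two. It needs no decay, symmetry, or topological hypothesis. In
return it controls the sum over the basis, whereas the works just cited control
each element. It follows that independent points drawn from the wave functions
of a suitable basis have the number variance of the determinantal process, up to
a factor depending only on $d$, for all randomly rotated windows that fit into a
hemisphere. The spherical ensemble shows that the order two cannot be reached
(Section~\ref{sec:spherical}). For the harmonic ensemble we obtain localised
orthonormal bases of spherical polynomials (Section~\ref{sec:harmonic}).
Finally, for processes of constant intensity, we characterise each regime of
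hyperuniformity by the distance of the wave functions from the cells of a
prescribed area-regular partition (Section~\ref{sec:jittered}).

In all that follows $d\geq2$, $\sigma$ is the rotation invariant probability
measure on $\Sph^d$, and $|\x-\y|$ is the Euclidean distance. We write
$f\lesssim g$ for $f\leq Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$. The
constant $C$ may depend only on $d$ and on the exponents $\alpha,\beta$ where
these occur.

\section{Point Processes}

Let $H\subset L^2(\Sph^d,\sigma)$ be a subspace of dimension $N\geq1$ with
orthonormal basis $\Psi=(\psi_1,\dots,\psi_N)$. We use one letter for an
operator and its kernel. The orthogonal projection onto $H$ is
\begin{equation*}
K(\x,\y)=\sum_{i=1}^N\psi_i(\x)\overline{\psi_i(\y)}.
\end{equation*}
The \emph{projection process} $\X_H$ consists of $N$ points with joint density
$\frac1{N!}\det(K(\x_i,\x_j))_{i,j=1}^N$ (see \cite{HKPV}). Its intensity is
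$K(\x,\x)$. For a bounded real function $f$, the sum $\X_H(f)$ of the values of
$f$ at the points has variance
\begin{equation}\label{eq:varX}
\mathbb{V}\X_H(f)=\frac12\iint(f(\x)-f(\y))^2|K(\x,\y)|^2
\,\dd\sigma(\x)\,\dd\sigma(\y).
\end{equation}

\subsection*{Independent Points}
A second process depends on the choice of the basis.

\begin{definition}
The process $\Y_\Psi$ consists of independent points $Y_1,\dots,Y_N$, where
$Y_i$ has density $|\psi_i|^2$ with respect to $\sigma$.
\end{definition}

This is jittered sampling with cells that may overlap. It has the same intensity
as $\X_H$, and
\begin{equation}\label{eq:varY}
\mathbb{V}\Y_\Psi(f)=\frac12\sum_{i=1}^N\iint(f(\x)-f(\y))^2
|\psi_i(\x)|^2|\psi_i(\y)|^2\,\dd\sigma(\x)\,\dd\sigma(\y).
\end{equation}
Expanding the squares gives
\begin{equation}\label{eq:easy}
\mathbb{V}\Y_\Psi(f)-\mathbb{V}\X_H(f)=
\sum_{i\neq j}|\langle f\psi_i,\psi_j\rangle|^2\geq0.
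\end{equation}
For coordinate functions $f$ this is the decomposition of the spread in
\cite{MV}.

\section{Number Variance}

Let $C(\x,\phi)$ be the cap with centre $\x$ and angular radius $\phi$.

\begin{definition}
The \emph{number variance} of a process $\X$ for a measurable window
$\Omega\subset\Sph^d$ is
\begin{equation*}
V(\X,\Omega):=\int_{\SO(d+1)}\mathbb{V}\X(\Ind_{g\Omega})\,\dd g,
\end{equation*}
where $\dd g$ is the Haar probability measure. We write $V(\X,\phi)$ if $\Omega$
is a cap of radius $\phi$.
\end{definition}

For constant intensity and caps this is the quantity studied in \cite{BGKZ}.

\begin{definition}[see \cite{BGK,BGKZ}]
Let $\X_N$ be processes with $N$ points, where $N$ runs through an infinite set.
The sequence is \emph{hyperuniform}
\begin{itemize}
\item \textbf{for large caps} if $V(\X_N,\phi)=o(N)$ for every
$\phi\in(0,\frac\pi2)$;
\item \textbf{for small caps} if $V(\X_N,\phi_N)=o(N\phi_N^d)$ whenever
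$\phi_N\to0$ and $N^{1/d}\phi_N\to\infty$;
\item \textbf{at threshold order} if
$\limsup_{N\to\infty}V(\X_N,tN^{-1/d})=\mathcal{O}(t^{d-1})$ as $t\to\infty$.
\end{itemize}
\end{definition}

The window enters through the rotation invariant pseudometric
\begin{equation*}
w_\Omega(|\x-\y|):=\frac12\int_{\SO(d+1)}
|\Ind_{g\Omega}(\x)-\Ind_{g\Omega}(\y)|\,\dd g.
\end{equation*}
By \eqref{eq:varX}, \eqref{eq:varY}, and the triangle inequality,
\begin{align}
V(\X_H,\Omega)&=\iint w_\Omega(|\x-\y|)|K(\x,\y)|^2
\,\dd\sigma(\x)\,\dd\sigma(\y),\label{eq:VX}\\
V(\Y_\Psi,\Omega)&\leq2\sum_{i=1}^N\int w_\Omega(|\x-\z_i|)|\psi_i(\x)|^2
\,\dd\sigma(\x)\label{eq:VY}
\end{align}
for arbitrary points $\z_1,\dots,\z_N\in\Sph^d$.

If $\Omega$ is a cap of radius $\phi\leq\frac\pi2$ and $\theta$ is the angle
between $\x$ and $\y$, then by \cite[Section~4]{BGKZ}
\begin{equation*}
w_\Omega(|\x-\y|)=\sigma(C(\x,\phi)\setminus C(\y,\phi))=
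\frac1\pi\int_0^{\theta/2}
\frac{(\sin^2\phi-\sin^2v)_+^{\frac{d-1}2}}{(\cos v)^{d-1}}\,\dd v.
\end{equation*}
The integrand is at most $(\sin\phi)^{d-1}$, it is at least
$(\frac12\sin^2\phi)^{\frac{d-1}2}$ for $v\leq\frac\phi2$, and it vanishes for
$v>\phi$. For such caps we therefore have
\begin{equation}\label{eq:cap}
w_\Omega(u)\asymp\phi^{d-1}\min(u,\phi).
\end{equation}
General windows behave like mixtures of caps.

\begin{lemma}\label{lem:window}
If $\Omega$ is contained in a hemisphere, there is a positive measure $\nu$ on
$(0,2]$ such that
\begin{equation*}
w_\Omega(u)\leq\int\min(u,r)\,\dd\nu(r)\leq4w_\Omega(u),\qquad0\leq u\leq2.
\end{equation*}
\end{lemma}

\begin{proof}
Write $w=w_\Omega$. We first show
\begin{equation}\label{eq:quasi}
w(u')\leq2(1+u'/u)\,w(u),\qquad 0<u,u'\leq2.
\end{equation}
Let $\theta,\theta'$ be the angles belonging to $u,u'$, and suppose that
$\theta\leq\frac\pi2$. Since $d\geq2$, for any two points at angle at most
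$2\theta$ there is a point at angle exactly $\theta$ from both. The triangle
inequality gives $w(u')\leq2\lceil\theta'/(2\theta)\rceil w(u)$, and
$\theta'/\theta\leq\frac\pi2u'/u$ yields \eqref{eq:quasi}.

Suppose that $\theta>\frac\pi2$. If $\x$ lies in the open hemisphere, a uniformly
chosen point at angle $\theta$ from $\x$ lies outside the closed hemisphere with
probability at least $\frac12$. Hence
$w(u)\geq\frac12\sigma(\Omega)\geq\frac12w(u')$, and \eqref{eq:quasi} holds
again.

The function $\overline w(u'):=\inf_{0<u\leq2}2(1+u'/u)w(u)$ is concave and
non-decreasing, and $w\leq\overline w\leq4w$ on $(0,2]$. Continuity of
translation in $L^1(\SO(d+1))$ gives $\overline w(0+)=0$. If $\nu((u,2])$ is the
right derivative of $\overline w$ at $u\in(0,2)$, then
$\overline w(u)=\int\min(u,r)\,\dd\nu(r)$.
\end{proof}

\section{Locality of Kernels}

This section provides the tools for the construction. Besides $L^2(\Sph^d)$ we
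use spaces $\ell^2(I)$, where $I$ is finite and each $i\in I$ carries a point
$\z_i\in\Sph^d$. These points need not be distinct. In formulas for kernels an
index $i$ has position $\z_i$, and integration over it means summation. The
operator norm is $\|\cdot\|$, and the Hilbert--Schmidt norm and inner product
are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$.

For a Hilbert--Schmidt operator $T$ between two such spaces and $r>0$ we put
\begin{align*}
[T]_r^2&:=\iint\big(1-e^{-|\x-\y|^2/r^2}\big)|T(\x,\y)|^2,\\
M_\alpha(T,r)&:=\iint\min(|\x-\y|,r)^\alpha|T(\x,\y)|^2.
\end{align*}
The full moment of order $\alpha$ is $M_\alpha(T):=M_\alpha(T,2)$. From
$1-e^{-v}\asymp\min(1,v)$ we obtain
\begin{equation}\label{eq:moment}
M_\alpha(T,r)\asymp\int_0^rs^{\alpha-1}[T]_s^2\,\dd s,\qquad0<\alpha<2.
\end{equation}

\begin{definition}
A \emph{centred basis} of $H$ is an orthonormal basis $\psi_1,\dots,\psi_N$
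together with points $\z_1,\dots,\z_N\in\Sph^d$. We identify it with the isometry
$\Psi:\ell^2(\{1,\dots,N\})\to L^2(\Sph^d)$ with kernel $\psi_i(\x)$, so that
\begin{equation*}
M_\alpha(\Psi,r)=\sum_{i=1}^N\int\min(|\x-\z_i|,r)^\alpha|\psi_i(\x)|^2
\,\dd\sigma(\x).
\end{equation*}
\end{definition}

The seminorm $[T]_r$ is non-increasing in $r$, and
$[T^*]_r=[T]_r\leq\|T\|_2$. Let $W_\xi$ be multiplication by
$e^{i\langle\xi,\x\rangle}$. If $\xi$ is a centred Gaussian vector in
$\mathbb{R}^{d+1}$ with covariance $2r^{-2}$ times the identity, then
$2[T]_r^2=\E\|W_\xi T-TW_\xi\|_2^2$. This gives the product rule
\begin{equation}\label{eq:leibniz}
[TT']_r\leq[T]_r\|T'\|+\|T\|[T']_r.
\end{equation}
Since $K=\Psi\Psi^*$, every centred basis satisfies
\begin{equation}\label{eq:KPsi}
[K]_r\leq2[\Psi]_r.
\end{equation}

We say that $T$ has \emph{width} at most $s$ if its kernel vanishes for
$|\x-\y|>s$. Widths add under composition, and such an operator satisfies
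\begin{equation}\label{eq:width}
[T]_r\leq\frac sr\|T\|_2.
\end{equation}

To cut off a kernel, fix a smooth radial function $\chi\geq0$ on
$\mathbb{R}^{d+1}$, supported in the ball of radius $\frac12$, with
$\int\chi^2=1$. Then $h=\chi*\chi$ is supported in the unit ball, $0\leq h\leq1$,
and $1-h(\mathbf{u})\lesssim1-e^{-|\mathbf{u}|^2}$. Define
\begin{equation*}
T^{(s)}(\x,\y):=h\Big(\frac{\x-\y}s\Big)T(\x,\y).
\end{equation*}
This operator has width at most $s$. As $h$ is the Fourier transform of a
probability measure, $T^{(s)}$ is an average of operators $W_\xi TW_\xi^*$. Thus
$\|T^{(s)}\|\leq\|T\|$ and $0\leq K^{(s)}\leq1$. Pointwise comparison of the
weights gives
\begin{gather}
\|T-T^{(s)}\|_2^2\leq\langle T,T-T^{(s)}\rangle_2
\leq\|T\|_2^2-\|T^{(s)}\|_2^2\lesssim[T]_s^2,\label{eq:cut1}\\
[T^{(s)}]_{qs}\lesssim q^{-1}[T]_s,\qquad q\geq1.\label{eq:cut2}
\end{gather}

\subsection*{Bases by Sampling}
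A first supply of bases comes from the sampling algorithm of Hough, Krishnapur,
Peres, and Vir\'ag \cite{HKPV}. For matrices this is the randomly pivoted
Cholesky decomposition \cite{CETW}. The use of pivoted columns of a projection to
compute localised orbitals is due to Damle, Lin, and Ying \cite{DLY}.

\begin{lemma}\label{lem:sampling}
Let $\kappa(\x,\y)=\|\Phi(\x)-\Phi(\y)\|^2$, where $\Phi$ is a continuous map from
$\Sph^d$ to a Hilbert space. Let $Q$ be an orthogonal projection of rank $m$ in
$L^2(\Sph^d)$, and let $b=\iint\kappa|Q|^2\,\dd\sigma\,\dd\sigma$. Then the range
of $Q$ has a centred basis $\Psi$ with
\begin{equation}\label{eq:sampling}
\sum_{k=1}^m\int\kappa(\x,\z_k)|\psi_k(\x)|^2\,\dd\sigma(\x)\leq
\sum_{k=1}^m\min\Big(\sup\kappa,\frac bk\Big).
\end{equation}
In particular, given $r>0$ and $0<\eta\leq1$, it has a centred basis with
\begin{equation}\label{eq:sampling2}
[\Psi]_r^2\leq\eta m+[Q]_r^2\log\frac1\eta.
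\end{equation}
\end{lemma}

\begin{proof}
Start with $Q_m=Q$. Given the projection $Q_k$ of rank $k$, draw $\z_k$ with
density $Q_k(\z,\z)/k$ and put
\begin{equation*}
\psi_k=\frac{Q_k(\cdot,\z_k)}{\sqrt{Q_k(\z_k,\z_k)}},\qquad
Q_{k-1}(\x,\y)=Q_k(\x,\y)-\psi_k(\x)\overline{\psi_k(\y)}.
\end{equation*}
Since $\psi_k$ is a unit vector in the range of $Q_k$, this produces an
orthonormal basis. Let $b_k=\iint\kappa|Q_k|^2\,\dd\sigma\,\dd\sigma$, and let
$a_k$ be the $k$th term on the left of \eqref{eq:sampling}. Conditionally on the
earlier choices, $a_k$ has mean $b_k/k$, and $\psi_k(\x)\overline{\psi_k(\y)}$
has mean $Q_k(\x,\y)/k$. Moreover,
\begin{equation*}
\iint\kappa(\x,\y)|\psi_k(\x)|^2|\psi_k(\y)|^2\,\dd\sigma(\x)\,\dd\sigma(\y)
=2\min_v\int\|\Phi-v\|^2|\psi_k|^2\,\dd\sigma\leq2a_k.
\end{equation*}
Expanding $|Q_{k-1}|^2$, we find that the conditional mean of $b_{k-1}$ is at
most $b_k-2b_k/k+2b_k/k=b_k$. Hence $\E b_k\leq b$ and
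$\E a_k\leq\min(\sup\kappa,b/k)$, and some outcome satisfies
\eqref{eq:sampling}.

The weight $1-e^{-|\x-\y|^2/r^2}$ has the required form, with
$\Phi(\x)=2^{-1/2}e^{i\langle\cdot,\x\rangle}$ in the $L^2$ space of the Gaussian
measure. For this weight the right side of \eqref{eq:sampling} is at most
$\int_0^m\min(1,b/v)\,\dd v\leq\eta m+b\log\frac1\eta$.
\end{proof}

\section{Localised Bases}\label{sec:bases}

Applied to all of $H$, Lemma~\ref{lem:sampling} loses a factor $\log N$. To avoid
this we improve a basis from small scales to large ones, and at each scale we
resample only about as many functions as are not yet localised. The others are
cut off, projected back to $H$, and orthonormalised symmetrically, as in the
projection method for Wannier functions \cite{MV}. Setting local modes aside
scale by scale is also the idea behind the numerical scheme of \cite{FW}.

\begin{lemma}\label{lem:step}
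There is a constant $C_1$, depending only on $d$, with the following property.
Let $\Psi$ be a centred basis of $H$, let $s>0$, and let $q\geq2$. Then $H$ has a
centred basis $\Psi'$ such that
\begin{align}
[\Psi']_{qs}^2&\leq C_1\big([K]_s^2+q^{-2}[\Psi]_s^2\big)\log q,
\label{eq:step1}\\
[\Psi']_\rho&\leq[\Psi]_\rho+C_1[\Psi]_s\qquad\text{for all }\rho>0.
\label{eq:step2}
\end{align}
\end{lemma}

\begin{proof}
Put $r=qs$, $\tau=[\Psi]_s^2$, and $\varepsilon=[K]_s^2$. By \eqref{eq:KPsi} we
have $\varepsilon\leq4\tau$.

\emph{Cutting off.} Let
\begin{equation*}
A=\Psi^{(s)},\qquad B=1-A^*K^{(s)}A.
\end{equation*}
By \eqref{eq:cut1} and \eqref{eq:cut2},
\begin{equation}\label{eq:A}
\|A\|\leq1,\qquad\|A-\Psi\|_2\lesssim\sqrt\tau,\qquad
[A]_r\lesssim q^{-1}\sqrt\tau.
\end{equation}
The $N\times N$ matrix $B$ has width at most $3s$, and $0\leq B\leq1$. Using
$\tr\Psi^*(1-K^{(s)})\Psi=\langle K,K-K^{(s)}\rangle_2$ and \eqref{eq:cut1}, we
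obtain
\begin{equation}\label{eq:B}
\begin{split}
\|B\|_2^2\leq\tr B&=N-\|A\|_2^2+\|(1-K^{(s)})^{1/2}A\|_2^2\\
&\leq N-\|A\|_2^2+2\|A-\Psi\|_2^2+2\langle K,K-K^{(s)}\rangle_2\lesssim\tau.
\end{split}
\end{equation}

\emph{Removing the directions in which $B$ is large.} Divide $\mathbb{R}^{d+1}$
into a grid of half-open cubes $\Gamma$ of side $3s$. For $v\in\mathbb{C}^N$ let
$v_\Gamma$ be the part of $v$ on the indices with $\z_i\in\Gamma$, and let
$B_\Gamma$ be the corresponding diagonal block of $B$. Colour the cubes with
$2^{d+1}$ colours according to the parities of their coordinates. Then $B$ does
not connect distinct cubes of the same colour. Splitting $v$ by colours and
using $B\geq0$ gives
\begin{equation}\label{eq:blocks}
\langle Bv,v\rangle\leq2^{d+1}\sum_\Gamma
\langle B_\Gamma v_\Gamma,v_\Gamma\rangle.
\end{equation}
Let $\mathcal{E}_\Gamma$ be spanned by the eigenvectors of $B_\Gamma$ with
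eigenvalue greater than $2^{-d-2}$, and let
$\mathcal{E}=\bigoplus_\Gamma\mathcal{E}_\Gamma$. By \eqref{eq:B} and
\eqref{eq:blocks},
\begin{equation}\label{eq:m}
m:=\dim\mathcal{E}\lesssim\tau,\qquad
\langle Bv,v\rangle\leq\tfrac12\|v\|^2\quad\text{for }v\perp\mathcal{E}.
\end{equation}

In each cube choose a set $J_\Gamma$ of $\dim\mathcal{E}_\Gamma$ indices. Choose
a unitary map of that block which takes $\ell^2(J_\Gamma)$ onto
$\mathcal{E}_\Gamma$ and fixes all vectors orthogonal to both spaces. The direct
sum $R$ of these maps has width $\lesssim s$, and $R-1$ has rank at most $2m$.
Let $I$ be the set of the $N-m$ indices that were not chosen, let $\iota$ be the
inclusion of $\ell^2(I)$ in $\mathbb{C}^N$, and put $S=R\iota$. Then $S$ is an
isometry onto $\mathcal{E}^\perp$. Since $[\iota]_r=0$, \eqref{eq:width} gives
\begin{equation}\label{eq:S}
\|S-\iota\|_2\leq\sqrt{8m}\lesssim\sqrt\tau,\qquad
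[S]_r\lesssim q^{-1}\sqrt\tau.
\end{equation}

\emph{Orthonormalising.} The matrix $B_0=S^*BS$ satisfies $0\leq B_0\leq\frac12$
and $\|B_0\|_2\lesssim\sqrt\tau$. Its width is $\lesssim s$, so that
$[B_0]_r\lesssim q^{-1}\sqrt\tau$. By \eqref{eq:leibniz} we have
$[B_0^n]_r\leq n2^{1-n}[B_0]_r$. The power series of $G=(1-B_0)^{-1/2}$ now shows
\begin{equation}\label{eq:G}
\|G\|\leq\sqrt2,\qquad\|G-1\|_2\lesssim\sqrt\tau,\qquad
[G]_r\lesssim q^{-1}\sqrt\tau.
\end{equation}
Put $F=ASG$. Then $F^*K^{(s)}F=G(1-B_0)G=1$, and \eqref{eq:A}, \eqref{eq:S}, and
\eqref{eq:G} give
\begin{equation*}
\|F\|\leq\sqrt2,\qquad\|F-\Psi\iota\|_2\lesssim\sqrt\tau,\qquad
[F]_r\lesssim q^{-1}\sqrt\tau.
\end{equation*}
As $\#I\leq\dim H$, there is a polar decomposition $KF=U(F^*KF)^{1/2}$ with an
isometry $U:\ell^2(I)\to H$. From $|\sqrt v-1|\leq|v-1|$ for $v\geq0$ we get
\begin{equation*}
\|KF-U\|_2\leq\|F^*KF-1\|_2=\|F^*(K-K^{(s)})F\|_2\lesssim\sqrt\varepsilon.
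\end{equation*}
Together with \eqref{eq:leibniz}, $[K]_r\leq\sqrt\varepsilon$, and $K\Psi=\Psi$
this yields
\begin{equation}\label{eq:U}
[U]_r^2\lesssim\varepsilon+q^{-2}\tau,\qquad
\|U-\Psi\iota\|_2\lesssim\sqrt\tau.
\end{equation}

\emph{Completing the basis.} The projection $Q=K-UU^*$ has rank $m$, and
$[Q]_r\leq[K]_r+2[U]_r$. By \eqref{eq:sampling2} with $\eta=q^{-2}$, its range has
a centred basis $\Theta$ (empty if $m=0$) with
\begin{equation*}
[\Theta]_r^2\leq q^{-2}m+2[Q]_r^2\log q
\lesssim(\varepsilon+q^{-2}\tau)\log q.
\end{equation*}
Let $\Psi'$ consist of $\Theta$ and the columns of $U$, the latter with their old
centres $\z_i$, $i\in I$. Then $[\Psi']_\rho^2=[U]_\rho^2+[\Theta]_\rho^2$ for
all $\rho>0$. Taking $\rho=r$ proves \eqref{eq:step1}. Finally,
\begin{equation*}
[\Psi']_\rho\leq[\Psi\iota]_\rho+\|U-\Psi\iota\|_2+\sqrt m,
\end{equation*}
and \eqref{eq:step2} follows from \eqref{eq:m} and \eqref{eq:U}.
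\end{proof}

Iterating this lemma gives the main result.

\begin{theorem}\label{thm:main}
Let $0<\beta<2$. Every finite-dimensional subspace $H$ of $L^2(\Sph^d)$, with
projection $K$, has a centred basis $\Psi$ such that
\begin{equation}\label{eq:main1}
[\Psi]_r^2\lesssim\sup_{0<s\leq r}\Big(\frac sr\Big)^\beta[K]_s^2
\qquad\text{for all }0<r\leq2.
\end{equation}
For $0<\alpha<\beta$ this basis satisfies
\begin{equation}\label{eq:main2}
M_\alpha(\Psi,r)\lesssim M_\alpha(K,r)\qquad\text{for all }0<r\leq2,
\end{equation}
while $M_\alpha(K,r)\lesssim M_\alpha(\Psi,r)$ holds for every centred basis. The
implied constants do not depend on $H$, its dimension, or $r$.
\end{theorem}

\begin{proof}
Denote the right side of \eqref{eq:main1} by $\varepsilon^*(r)$. Choose
$q=q(d,\beta)\geq2$ so large that $\lambda:=q^{-\beta}$ satisfies
$C_1q^{-2}\log q\leq\lambda/2$, and put $C_2=\max(2,2C_1\lambda^{-1}\log q)$. Note
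that
\begin{equation}\label{eq:slow}
\varepsilon^*(r)\geq\lambda\varepsilon^*(s)\geq\lambda[K]_s^2
\qquad\text{for }s\leq r\leq qs.
\end{equation}
By dominated convergence $[K]_s^2\to N$ as $s\to0$. Fix $s_0<2$ with
$[K]_{s_0}^2\geq N/2$, and let $s_j=q^js_0$.

Start with any centred basis $\Psi_0$. Given $\Psi_j$, put
$\tau_j=[\Psi_j]_{s_j}^2$, and call $j$ \emph{active} if
$\tau_j>C_2[K]_{s_j}^2$. In this case let $\Psi_{j+1}$ be the basis given by
Lemma~\ref{lem:step} with $s=s_j$; then $\tau_{j+1}\leq\lambda\tau_j$ by
\eqref{eq:step1}. Otherwise let $\Psi_{j+1}=\Psi_j$; then
$\tau_{j+1}\leq\tau_j\leq C_2[K]_{s_j}^2$. Since $\tau_0\leq N\leq2[K]_{s_0}^2$,
induction and \eqref{eq:slow} give
\begin{equation}\label{eq:tau}
\tau_j\leq C_2\lambda^{-1}\varepsilon^*(s_j)\qquad\text{for all }j.
\end{equation}

Take $\Psi=\Psi_n$, where $s_n>2$. The sequence $(\tau_j)$ is non-increasing, and
it drops at least by the factor $\lambda$ at each active index. Hence
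\eqref{eq:step2} gives, for $j\leq n$,
\begin{equation*}
[\Psi]_{s_j}\leq\sqrt{\tau_j}+
C_1\sum_{\substack{j\leq i<n\\ i\text{ active}}}\sqrt{\tau_i}
\leq\Big(1+\frac{C_1}{1-\sqrt\lambda}\Big)\sqrt{\tau_j}.
\end{equation*}
For $s_j\leq r<s_{j+1}$ with $j<n$ we conclude from \eqref{eq:tau} and
\eqref{eq:slow} that $[\Psi]_r^2\leq[\Psi]_{s_j}^2\lesssim\varepsilon^*(r)$. For
$r<s_0$ we have $[\Psi]_r^2\leq N\leq2[K]_r^2$. This proves \eqref{eq:main1}.

As $[K]_s$ is non-increasing,
$\varepsilon^*(\rho)\leq\beta\rho^{-\beta}\int_0^\rho s^{\beta-1}[K]_s^2\,\dd s$.
Interchanging the order of integration gives
\begin{equation*}
\int_0^r\rho^{\alpha-1}\varepsilon^*(\rho)\,\dd\rho\leq
\frac\beta{\beta-\alpha}\int_0^rs^{\alpha-1}[K]_s^2\,\dd s,
\end{equation*}
and \eqref{eq:main2} follows from \eqref{eq:moment}. The reverse inequality
follows from \eqref{eq:moment} and \eqref{eq:KPsi}.
\end{proof}

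\begin{remark}
If $H$ is closed under complex conjugation, every step can be carried out over
the reals, and the basis can be taken real. The proof uses only that $\sigma$ is
a measure without atoms on a compact subset of a Euclidean space.
\end{remark}

For the number variance we obtain a reverse form of \eqref{eq:easy}.

\begin{theorem}\label{thm:variance}
Every finite-dimensional subspace $H$ of $L^2(\Sph^d)$ has an orthonormal basis
$\Psi$ such that
\begin{equation*}
V(\X_H,\Omega)\leq V(\Y_\Psi,\Omega)\leq C_d\,V(\X_H,\Omega)
\end{equation*}
simultaneously for all measurable $\Omega$ contained in a hemisphere and for all
caps. The constant $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:easy}. Take the basis of
Theorem~\ref{thm:main} for $\beta=\frac32$. Then \eqref{eq:VY},
Lemma~\ref{lem:window}, \eqref{eq:main2}, and \eqref{eq:VX} give
\begin{equation*}
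V(\Y_\Psi,\Omega)\leq2\int M_1(\Psi,r)\,\dd\nu(r)\lesssim
\int M_1(K,r)\,\dd\nu(r)\leq4V(\X_H,\Omega).
\end{equation*}
A cap larger than a hemisphere has the same number variance as its complement.
\end{proof}

\section{The Spherical Ensemble}\label{sec:spherical}

Let $\zeta,\zeta'\in\mathbb{C}$ be the stereographic images of
$\x,\y\in\Sph^2$, and put
\begin{equation*}
k(\x,\y)=\frac{1+\zeta\overline{\zeta'}}
{\sqrt{(1+|\zeta|^2)(1+|\zeta'|^2)}},\qquad
|k(\x,\y)|^2=1-\frac{|\x-\y|^2}4.
\end{equation*}
At the pole we take the limit along the positive real axis. For each $N\geq1$ the
kernel $K_N=Nk^{N-1}$ is an orthogonal projection of rank $N$. Its range $H_N^S$
defines the spherical ensemble (see \cite{Kr} and \cite[Section~5]{BGKZ}). Since
$|\x-\y|^2/4$ is uniformly distributed on $[0,1]$,
\begin{equation}\label{eq:sphmoment}
M_\alpha(K_N)=2^\alpha N^2\int_0^1v^{\alpha/2}(1-v)^{N-1}\,\dd v
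\asymp N^{1-\alpha/2}.
\end{equation}
In particular, $M_2(K_N)=4N/(N+1)$ stays bounded.

We show that no choice of bases shares this property. The proof compares two
ranks, as do the index arguments of \cite{HL}, but it does so at every scale.

\begin{lemma}\label{lem:tail}
There is an absolute constant $c>0$ such that every centred basis of $H_N^S$
satisfies
\begin{equation*}
\sum_{i=1}^N\int_{|\x-\z_i|>r}|\psi_i(\x)|^2\,\dd\sigma(\x)\geq\frac{c^2}{16r^2}
\qquad\text{for }cN^{-1/2}\leq r\leq c.
\end{equation*}
\end{lemma}

\begin{proof}
Let $1\leq n\leq N$. Since $k^n=K_{n+1}/(n+1)$, there are unit vectors
$a(\x)\in\mathbb{C}^{n+1}$ with $a(\x)^*a(\y)=k(\x,\y)^n$. The rank one
projections $\Pi(\x)=a(\x)a(\x)^*$ satisfy
\begin{equation}\label{eq:Pi}
\|\Pi(\x)-\Pi(\y)\|^2=1-|k(\x,\y)|^{2n}\leq\frac n4|\x-\y|^2
\end{equation}
and $\|\Pi(\x)-\Pi(\y)\|_2^2\leq2$. Let $\Psi$ act componentwise on
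$\mathbb{C}^{n+1}$-valued sequences. Let $\Pi$ act by multiplication on
$\mathbb{C}^{n+1}$-valued functions and sequences. The operator
$T=\Pi\Psi-\Psi\Pi$ has kernel $\psi_i(\x)(\Pi(\x)-\Pi(\z_i))$.

The operator $(\Pi\Psi)(\Pi\Psi)^*$ has kernel
\begin{equation*}
K_N(\x,\y)\Pi(\x)\Pi(\y)=\frac N{N+n}\,a(\x)K_{N+n}(\x,\y)a(\y)^*,
\end{equation*}
so it is $N/(N+n)\geq\frac12$ times a projection of rank $N+n$. Thus
$\|\Pi\Psi v\|\geq\|v\|/\sqrt2$ on a space of dimension $N+n$. On the other hand,
$\Psi\Pi$ has rank $N$. Intersecting with its null space, we find a space
$\mathcal{W}$ of dimension at least $n$ on which $\|Tv\|\geq\|v\|/\sqrt2$.

Divide $\mathbb{R}^3$ into a grid of half-open cubes of side $r$. Write
$T=T_1+T_2$, where $T_1$ keeps the part of the kernel for which $\x$ and $\z_i$
lie in equal or touching cubes. Subtracting a constant matrix from $\Pi$ does not
change $T$. By \eqref{eq:Pi} and $\|\Psi\|=1$, the block of $T$ belonging to such
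a pair of cubes therefore has norm $\lesssim r\sqrt n$. For each of the $27$
relative positions these blocks form an orthogonal direct sum, so that
$\|T_1\|\lesssim r\sqrt n$.

Choose $c$ so that $\|T_1\|\leq\frac15$ whenever $r\sqrt n\leq c$. Then
$\|T_2v\|\geq\frac12\|v\|$ on $\mathcal{W}$, and hence
\begin{equation*}
\frac n4\leq\|T_2\|_2^2\leq
2\sum_{i=1}^N\int_{|\x-\z_i|>r}|\psi_i(\x)|^2\,\dd\sigma(\x).
\end{equation*}
It remains to take $n=\lfloor c^2/r^2\rfloor\geq c^2/(2r^2)$.
\end{proof}

\begin{theorem}\label{thm:spherical}
For $N\geq2$ the infimum over all centred bases of $H_N^S$ satisfies
\begin{equation*}
\inf_\Psi M_\alpha(\Psi)\asymp
\begin{cases}
N^{1-\alpha/2}&\text{for }0<\alpha<2,\\
\log N&\text{for }\alpha=2.
\end{cases}
\end{equation*}
In particular, \eqref{eq:main2} does not extend to $\alpha=2$ on $\Sph^2$.
\end{theorem}

\begin{proof}
For $\alpha<2$ use Theorem~\ref{thm:main} and \eqref{eq:sphmoment}. For
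$\alpha=2$, integrating the bound of Lemma~\ref{lem:tail} against $2r\,\dd r$
gives $M_2(\Psi)\geq\frac{c^2}{16}\log N$. Lemma~\ref{lem:sampling} with
$\Phi(\x)=\x$ gives a basis with $M_2(\Psi)\leq4(1+\log N)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:variance} does not extend from windows to smooth test functions.
The vector sum of the points of the spherical ensemble has total variance
$\frac12M_2(K_N)<2$. For $\Y_\Psi$ the total variance is, by \eqref{eq:varY}, half
the mean of $M_2(\Psi)$ over centres $\z_i$ drawn with densities $|\psi_i|^2$. It
is thus $\gtrsim\log N$ for every orthonormal basis.
\end{remark}

\begin{remark}
A logarithmic loss for Gabor bases of finite dimension was found by Nitzan and
Olsen \cite{NO}. Theorem~\ref{thm:spherical} applies to arbitrary bases, and here
compactness matters. The Bargmann transform turns Bourgain's basis of
$L^2(\mathbb{R})$ \cite{Bg} into an orthonormal basis of the Fock space, the
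planar analogue of $H_N^S$, with uniformly bounded second moments about suitable
centres.
\end{remark}

\section{The Harmonic Ensemble}\label{sec:harmonic}

The harmonic ensemble of \cite{BMO} is the projection process of the space
$H_L^H$ of spherical polynomials of degree at most $L$. This space has dimension
$N\asymp L^d$. If $\theta$ is the angle between $\x$ and $\y$, its kernel is
\begin{equation*}
K(\x,\y)=\frac N{\binom{L+d/2}L}\,
\mathcal{P}_L^{(\frac d2,\frac d2-1)}(\cos\theta).
\end{equation*}
The Jacobi polynomial satisfies
\begin{equation*}
\big|\mathcal{P}_L^{(\frac d2,\frac d2-1)}(\cos\theta)\big|\lesssim
L^{-\frac12}\theta^{-\frac{d+1}2}(\pi-\theta)^{-\frac{d-1}2},
\qquad0<\theta<\pi
\end{equation*}
(see \cite[Theorem~7.32.2]{Sz}). Hence
$|K(\x,\y)|^2(\sin\theta)^{d-1}\lesssim L^{d-1}\theta^{-2}$, and
\begin{equation}\label{eq:harm}
[K]_s^2\lesssim L^{d-1}\int_0^\pi\min\Big(1,\frac{\theta^2}{s^2}\Big)
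\frac{\dd\theta}{\theta^2}\lesssim\frac{L^{d-1}}s.
\end{equation}

\begin{theorem}\label{thm:harmonic}
For $L\geq2$ the space $H_L^H$ has a real centred basis with
\begin{equation*}
\frac1N\sum_{i=1}^N\int_{|\x-\z_i|>t/L}|\psi_i(\x)|^2\,\dd\sigma(\x)
\lesssim\frac1t\qquad\text{for all }t>0.
\end{equation*}
The infimum of $M_1(\Psi)/N$ over all centred bases has exact order
$L^{-1}\log L$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} with $\beta=1$ and \eqref{eq:harm} give
$[\Psi]_r^2\lesssim L^{d-1}/r$ for $r\leq2$. Take $r=t/L$; for $t>2L$ the
integrals vanish. By Theorem~\ref{thm:main}, \eqref{eq:VX}, and \eqref{eq:cap},
\begin{equation*}
\inf_\Psi M_1(\Psi)\asymp M_1(K)\asymp V(\X_{H_L^H},\tfrac\pi2).
\end{equation*}
The last quantity is positive, and by \cite[Theorem~2.3]{LMO} its quotient by
$N^{1-1/d}\log N$ has a finite positive limit.
\end{proof}

\section{Jittered Sampling}\label{sec:jittered}

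An \emph{area-regular partition} of $\Sph^d$ consists of disjoint cells
$A_1,\dots,A_N$ with $\sigma(A_i)=1/N$ and $\diam A_i\leq CN^{-1/d}$, where $C$
does not depend on $N$. For $\psi_i=\sqrt N\,\Ind_{A_i}$ the process $\Y_\Psi$ is
jittered sampling. It was shown in \cite[Section~7]{BGKZ} that this process
coincides with the projection process $\X_N$ of the span of the $\psi_i$, and
that
\begin{equation}\label{eq:jit}
V(\X_N,\phi)=\mathcal{O}\big(\phi^{d-1}N^{1-1/d}\big)
\qquad\text{uniformly for }0<\phi\leq\tfrac\pi2.
\end{equation}

We measure how far an arbitrary ordered orthonormal basis is from this example by
the \emph{displacement}
\begin{equation*}
\Delta_N:=N^{1/d}\dist(Y_i,A_i).
\end{equation*}
Here the index $i$ is uniform on $\{1,\dots,N\}$ and, given $i$, the point $Y_i$
has density $|\psi_i|^2$. For jittered sampling $\Delta_N=0$. The next theorem
answers the question of the introduction.

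\begin{theorem}\label{thm:jittered}
Let $\X_N=\X_{H_N}$ be projection processes on $\Sph^d$ with constant intensity
$N$, and fix an area-regular partition for each $N$. The sequence $(\X_N)$ has one
of the following properties if and only if the spaces $H_N$ have ordered
orthonormal bases satisfying the condition next to it.
\begin{enumerate}
\item[(a)] Hyperuniformity for large caps: $N^{-1/d}\Delta_N\to0$ in probability.
\item[(b)] Hyperuniformity for small caps: $(\Delta_N)$ is tight.
\item[(c)] Hyperuniformity at threshold order:
\begin{equation*}
\sup_{t>0}\,\limsup_{N\to\infty}\E\min(\Delta_N,t)<\infty.
\end{equation*}
\item[(d)] The bound \eqref{eq:jit}: $\sup_N\E\Delta_N<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a centred basis put $D_N=N^{1/d}|Y_i-\z_i|$, again with uniform $i$. Then
$M_1(\Psi,tN^{-1/d})=N^{1-1/d}\,\E\min(D_N,t)$. By \eqref{eq:VX},
\eqref{eq:cap}, and Theorem~\ref{thm:main}, every centred basis satisfies
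\begin{equation}\label{eq:dictionary}
V(\X_N,tN^{-1/d})\lesssim t^{d-1}\,\E\min(D_N,t),
\qquad0<t\leq\tfrac\pi2N^{1/d}.
\end{equation}
For the basis of Theorem~\ref{thm:main} with $\beta=\frac32$ both sides have the
same order.

This proves the theorem with centred bases and $D_N$ in place of ordered bases
and $\Delta_N$. Indeed, (c) can be read off from \eqref{eq:dictionary}, and so can
(a) and (d), since $D_N\leq2N^{1/d}$. In case (b) the condition obtained from
\eqref{eq:dictionary} is that $\E\min(D_N/t_N,1)\to0$ whenever $t_N\to\infty$ and
$t_N=o(N^{1/d})$. By monotonicity the last restriction can be dropped, and the
condition is then equivalent to tightness.

Given an ordered basis, the choice $\z_i\in A_i$ yields $D_N\leq\Delta_N+C$. So
each of the four conditions passes from $\Delta_N$ to $D_N$.

Conversely, let a centred basis be given, and let $\omega\geq0$ be non-decreasing
and subadditive. Put
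\begin{equation*}
p_{ij}=\int_{A_j}|\psi_i|^2\,\dd\sigma,\qquad
c_{ij}=\int\omega\big(N^{1/d}\dist(\x,A_j)\big)|\psi_i(\x)|^2\,\dd\sigma(\x).
\end{equation*}
Then
\begin{align*}
\sum_{i,j}p_{ij}c_{ij}&\leq\sum_i\iint\omega\big(N^{1/d}|\x-\y|\big)
|\psi_i(\x)|^2|\psi_i(\y)|^2\,\dd\sigma(\x)\,\dd\sigma(\y)\\
&\leq2N\,\E\omega(D_N).
\end{align*}
Since $\sum_i|\psi_i|^2=N$, the matrix $(p_{ij})$ is doubly stochastic. By
Birkhoff's theorem it is a convex combination of permutation matrices. Hence the
basis can be ordered so that
\begin{equation}\label{eq:birkhoff}
\E\omega(\Delta_N)\leq2\,\E\omega(D_N).
\end{equation}

For (a) and (d) we use \eqref{eq:birkhoff} with $\omega(u)=u$. For (b) choose
$u_k\geq2^k$ with $\sup_N\E\min(1,D_N/u_k)\leq2^{-k}$, and use
$\omega(u)=\sum_{k\geq1}\min(1,u/u_k)$. This function is unbounded and
$\E\omega(\Delta_N)\leq2$, so that $(\Delta_N)$ is tight. For (c) let
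$t_N\to\infty$ so slowly that $\E\min(D_N,t_N)$ stays bounded, and use
$\omega(u)=\min(u,t_N)$.
\end{proof}

\begin{remark}
The spherical ensemble satisfies \eqref{eq:jit} by \eqref{eq:cap} and
\eqref{eq:sphmoment}. For every area-regular partition its space thus has an
orthonormal basis of bounded mean displacement. By
Theorem~\ref{thm:spherical}, the mean square displacement of any choice of bases
grows at least like $\log N$. For the harmonic ensemble,
Theorem~\ref{thm:harmonic} and \eqref{eq:birkhoff} show that the least mean
displacement grows like $\log L$.
\end{remark}

\end{document}
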